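# A Short Proof of Atom Separation in Scale Adaptive Dictionary Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Scale adaptive dictionary learning adds a price for each used atom to $\ell_1$-regularized least squares, with the atoms confined to the unit ball. Its main theorem, stated by Lu, Shi, and Jia, is a lower bound on the squared distance between two used atoms of a global minimizer. We give a short, self-contained proof. One stationarity identity evaluates the change in fitting error when two atoms are merged, and also bounds their coefficients. The argument needs no assumption on the data and improves the stated constant by a factor of at least two.**

***Index Terms*—Dictionary learning, sparse coding, atom separation, optimality conditions.**

## I. Introduction

Dictionary learning represents signals as sparse combinations of atoms fitted to the data. The number of atoms is usually fixed beforehand, and a generous choice can produce near duplicates. Lu, Shi, and Jia [1] let the objective choose this number by charging for every atom in use. Their Theorem 1 states that the used atoms of an optimal dictionary then stay an explicit distance apart.

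The proof in [1], the only earlier one known to us, merges two atoms and estimates the resulting change in the objective through a chain of norm inequalities. The estimate of the cross term is linear in the distance between the atoms. As a result, the chain ends with a bound on the distance, which is weaker than the stated bound on its square (see Section IV).

Related tools appear in several other works. Bach, Mairal, and Ponce [2, Sec. 2] use rescaling to pass between a norm constraint on the atoms and a product penalty. Gribonval and Schnass [3] derive local optimality conditions for $\ell_1$ dictionary learning, and Dorrell [4] combines such conditions with the rescaling to study features and residuals. For shallow networks, Pieper and Petrosyan [5] use nonconvex penalties to encourage nearby nodes to merge.

In this paper, we compute the cross term instead of estimating it. The benefit is threefold. First, the chain of estimates is replaced by one identity. Second, the cross term turns out to be quadratic in the distance, so the squared bound follows directly. Third, the constant becomes simpler and larger.

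The merging step and the comparison with zero coefficients are taken from [1], and the rescaling is that of [2]. The identity itself is a routine first-order condition, for which we claim no novelty. Our contribution is its use in the separation proof. No result from the cited papers is assumed.

## II. Analysis and Formulation

The training signals $\mathbf{x}_1,\dots,\mathbf{x}_n$ are the columns of $\mathbf{X}\in\mathbb{R}^{m\times n}$. A dictionary $\mathbf{D}\in\mathbb{R}^{m\times k}$ has columns $\mathbf{d}_j$, called atoms, and a coefficient matrix $\mathbf{A}\in\mathbb{R}^{k\times n}$ has rows $\widehat{\boldsymbol\alpha}_j$. Atom $j$ is *used* if $\widehat{\boldsymbol\alpha}_j\neq\mathbf{0}$, and $N(\mathbf{A})$ is the number of used atoms. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

After multiplication by $n$, the model of [1, Eq. (3)] is to minimize

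$$
F(\mathbf{D},\mathbf{A})=\frac12\|\mathbf{X}-\mathbf{D}\mathbf{A}\|^2+\lambda\sum_{j=1}^k\|\widehat{\boldsymbol\alpha}_j\|_1+n\mu N(\mathbf{A})
\tag{1}
$$

subject to $\|\mathbf{d}_j\|\le 1$ for all $j$. We take $\lambda>0$ and $\mu\ge0$, since the bound of [1] is trivial for $\lambda=0$. Zero coefficients give the value

$$
\phi=F(\mathbf{D},\mathbf{0})=\frac12\sum_{i=1}^n\|\mathbf{x}_i\|^2 .
$$

### A. Separation of Used Atoms

*Theorem 1:* Let $\{\mathbf{D},\mathbf{A}\}$ be a global minimizer of Eq. (1), and let $u\ne v$ index two used atoms. Then

$$
\|\mathbf{d}_u-\mathbf{d}_v\|^2\;\ge\;\frac{2n\mu\lambda^2}{\phi^2}\;\ge\;\frac{n\mu\lambda^2}{\kappa\phi^2},
\qquad \kappa=1+\frac{\lambda}{\sqrt{n\phi}} .
\tag{2}
$$

The rightmost quantity is the bound stated in [1, Theorem 1]. The Appendix derives Theorem 1 from the lemma in the next section.

## III. Residual Alignment

At an optimum, the residuals weighted by the coefficients of a used atom add up to a multiple of that atom.

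*Lemma 1:* Let $\{\mathbf{D},\mathbf{A}\}$ be a global minimizer of Eq. (1), with residual $\mathbf{R}=\mathbf{X}-\mathbf{D}\mathbf{A}$. Let $\mathbf{d}$ be a used atom, $\mathbf{a}$ its coefficient row, and $s=\|\mathbf{a}\|_1>0$. Then

$$
\|\mathbf{d}\|=1\qquad\text{and}\qquad \mathbf{R}\mathbf{a}^T=\lambda s\,\mathbf{d}.
\tag{3}
$$

*Proof:* Write any $\mathbf{w}\in\mathbb{R}^m$ as $\|\mathbf{w}\|\mathbf{e}$ with $\mathbf{e}$ a unit vector. Replacing $(\mathbf{d},\mathbf{a})$ by $(\mathbf{e},\|\mathbf{w}\|\mathbf{a})$ is feasible and does not increase $N$. By optimality,

$$
\tfrac12\|\mathbf{R}+(\mathbf{d}-\mathbf{w})\mathbf{a}\|^2+\lambda s\|\mathbf{w}\|\;\ge\;\tfrac12\|\mathbf{R}\|^2+\lambda s .
$$

Taking $\mathbf{w}=\mathbf{d}$ gives $\|\mathbf{d}\|\ge1$. Hence $\|\mathbf{d}\|=1$, and equality holds at $\mathbf{w}=\mathbf{d}$. The left side is therefore minimized at this nonzero point, so its gradient there, $-\mathbf{R}\mathbf{a}^T+\lambda s\,\mathbf{d}$, vanishes. ∎

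## IV. Analysis and Discussion

*1) Relation to the Earlier Proof:* Put $b=n\mu\lambda^2/(\kappa\phi^2)$. Theorem 1 of [1] states $\|\mathbf{d}_u-\mathbf{d}_v\|^2\ge b$. Its proof, in Eqs. (21)–(38) of that paper, concludes with $\|\mathbf{d}_u-\mathbf{d}_v\|\ge b$. (In the last of those equations, $\kappa$ denotes the reciprocal of the $\kappa$ used here.) When $0<b<1$, this conclusion is weaker than the statement.

Eq. (2) gives both versions. The squared one is explicit. Since $\|\mathbf{d}_u-\mathbf{d}_v\|\le2$, we also have

$$
\|\mathbf{d}_u-\mathbf{d}_v\|\ge\tfrac12\|\mathbf{d}_u-\mathbf{d}_v\|^2\ge b .
$$

*2) Scope:* Like the theorem in [1], our result concerns global minimizers of the exact counting model. It makes no claim about the output of a numerical solver for a relaxation of that model.

## V. Conclusion

We have proved the separation theorem of [1] in its stated form, with a better constant. Merging two used atoms saves at least $n\mu$ in the penalty, while Lemma 1 shows that the added fitting error is at most $\phi^2/(2\lambda^2)$ times their squared distance. At a global minimizer, the added error must be at least the saving.

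## Appendix

*Proof of Theorem 1:* Let $\mathbf{R}=\mathbf{X}-\mathbf{D}\mathbf{A}$, $\mathbf{a}=\widehat{\boldsymbol\alpha}_u$, $s=\|\mathbf{a}\|_1$, and $\mathbf{h}=\mathbf{d}_u-\mathbf{d}_v$. Both atoms have unit norm by Lemma 1, so $\mathbf{h}^T\mathbf{d}_u=\frac12\|\mathbf{h}\|^2$.

Add row $u$ of $\mathbf{A}$ to row $v$, and then set row $u$ to zero. The count $N$ drops by at least one, the $\ell_1$ term does not increase, and the residual becomes $\mathbf{R}+\mathbf{h}\mathbf{a}$. Optimality, Eq. (3), and $\|\mathbf{a}\|\le s$ give

$$
n\mu\;\le\;\mathbf{h}^T\mathbf{R}\mathbf{a}^T+\tfrac12\|\mathbf{h}\|^2\|\mathbf{a}\|^2\;\le\;\tfrac12\|\mathbf{h}\|^2(\lambda s+s^2).
\tag{4}
$$

Eq. (3) also gives $\lambda s=\|\mathbf{R}\mathbf{a}^T\|\le\|\mathbf{R}\|\,s$, so $\|\mathbf{R}\|\ge\lambda$. Comparison with zero coefficients then yields $\phi\ge F(\mathbf{D},\mathbf{A})\ge\frac12\lambda^2+\lambda s>0$. Consequently,

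$$
\lambda s+s^2\;\le\;\Big(s+\frac{\lambda}{2}\Big)^2\;\le\;\frac{\phi^2}{\lambda^2}.
\tag{5}
$$

Eqs. (4) and (5) give $\|\mathbf{h}\|^2\ge 2n\mu\lambda^2/\phi^2$. The second inequality in Eq. (2) holds because $\kappa\ge1$. ∎
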